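# When Conditional Value-at-Risk Robustness Reproduces the Wasserstein Return Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional value-at-risk (CVaR) robust portfolio optimization protects the return constraint by averaging over the worst of many scenarios. Its Wasserstein benchmark subtracts a multiple of the norm $\|x\|_p$ of the portfolio. We determine when the first protection can reproduce the second if the scenario distribution may be chosen freely. For $1<p\le2$, stable laws do so at every CVaR level $\beta\in(0,1)$. We treat $2<p<\infty$. Let $n$ be the number of assets and $\varepsilon=\min\{\beta,1-\beta\}$. For $n\ge4$, exact reproduction on all long-short positions is possible if and only if $\varepsilon\le1/(2n)$. For long-only portfolios and unbiased scenarios, the threshold is $(1+o(1))/n$. In both settings the least multiplicative distortion is of order $1+n^{1/2-1/p}\sqrt{\varepsilon\log(1/\varepsilon)}$, with constants depending only on $p$. The lower bounds hold for any number of scenarios, and the upper bounds are reached in the many-scenario limit.

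*Keywords:* Robust optimization, conditional value-at-risk, Wasserstein distance, zonoid, lower bound

## 1. Introduction

The portfolio model of Markowitz (1952) is sensitive to errors in its estimated inputs. A robust version of the model therefore replaces the return requirement $\hat r^\top x\ge\alpha$ with

$$\hat r^\top x-(\text{safety margin at }x)\ge\alpha .$$

Mitchell & Nguyen (n.d.) obtain the margin from scenarios. They generate $M$ estimates of the mean return vector and require the average of the $k$ least favorable portfolio returns to reach $\alpha$. The margin is then a CVaR at level $\beta=1-k/M$. Their scenarios may come from forecasts, simulation or the bootstrap, and they recommend mild levels such as $\beta=10\%$.

Their benchmark is the Wasserstein model of Blanchet et al. (2022). When transport is measured in the $\ell_q$ norm, its margin is a multiple of $\|x\|_p$, where $1/p+1/q=1$. Mitchell and Nguyen report comparable numerical performance for the two models.

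In this paper, we ask how far better scenarios could take this comparison. We fix the level, optimize over all scenario distributions, and measure how closely the CVaR margin can match $\|x\|_p$. For $2<p<\infty$ there are two different thresholds. Exact agreement needs a level within order $1/n$ of zero or one. Agreement up to a constant factor needs a level within order $n^{2/p-1}/\log n$. At a fixed level, no distribution improves on Gaussian scenarios by more than a constant factor.

### 1.1. Literature

The CVaR of a linear loss is the support function of a convex set. These sets are the zonoid trimmed regions of Koshevoy & Mosler (1997), and Bertsimas & Brown (2009) use them as uncertainty sets. Our long-short question asks which of them equal or approximate the $\ell_q$ ball.

The closest work on approximation is by Huang & Slomka (2019), who call them measure-generated sets. They approximate every symmetric convex body within a factor $\sqrt n$ using a measure of bounded mass, and give a trade-off between mass and accuracy for general bodies. Their lower bounds concern a first-moment cost, not the level. Huang & Rudelson (2026) prove worst-case lower bounds for approximating centered bodies by polytopes. These results do not determine the level that a given ball requires.

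A second line of work embeds normed spaces in $L_1$. Stable laws embed $\ell_p$ isometrically when $p\le2$ (Bretagnolle et al., 1966). Dor (1976) proved that $\ell_p^3$ has no such embedding when $p>2$. Koldobsky (1998) develops a test based on the vanishing second derivatives of the norm, and we start from the same feature. Every finite-dimensional subspace norm of $L_1$ is a CVaR margin at level $1/2$, so our exact threshold extends Dor's theorem for $n\ge4$. The added difficulty is that the quantile inside a CVaR moves with the portfolio in an unknown way. One step of our proof adapts the two-gradient rigidity argument of Ball & James (1987).

For approximate long-short reproduction, comparison with $L_1$ and Khintchine's inequality give a lower bound of order $\varepsilon n^{1/2-1/p}$. We find the correct dependence on $\varepsilon$ and prove it with long-only test portfolios. Our upper bound uses independent heavy-tailed coordinates, an idea found in Rosenthal (1970) and in the sketches of Andoni (2017). The quantity $n^{1-2/p}\log n$ is also the optimal size of a linear sketch for $\ell_p$ (Andoni et al., 2013). That is a different model, and we do not use its lower bound.

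### 1.2. Summary of main contributions

For $2<p<\infty$, we prove the following.

- For $n\ge4$, the exact long-short threshold is $1/(2n)$. Beyond it, the distortion is bounded away from one, however many scenarios are used.
- For long-only portfolios with unbiased scenarios, the exact threshold is $(1+O(n^{-1/4}))/n$.
- In both settings, we determine the least distortion for every $n$ and $\beta$, up to constants depending on $p$.

Section 2 formulates the problem. Section 3 constructs scenarios and gives the exact thresholds. Section 4 treats approximation, and Section 5 concludes. The longer proofs are in the appendices.

### 1.3. Notations

A *generator* is an integrable random vector $\xi\in\mathbb R^n$, whose return scenarios are $\hat r-\xi$. Fix $\beta\in(0,1)$, and put $a=1-\beta$ and $\varepsilon=\min\{\beta,1-\beta\}$. A *weight* is a function $w=w(\xi)\in[0,1]$ with $\mathbb Ew=a$. Statements about weights hold almost surely. The CVaR margin is

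$$F(x)=\max_w\frac1a\,\mathbb E[w\,\xi^\top x]=\min_\tau\Big\{\tau+\frac1a\,\mathbb E(\xi^\top x-\tau)_+\Big\};\tag{1}$$

see Rockafellar & Uryasev (2002). We call a minimizing $\tau$ a *cutoff* at $x$. A weight is optimal at $x$ exactly when it equals 1 on $\{\xi^\top x>\tau\}$ and 0 on $\{\xi^\top x<\tau\}$. In that case $\mathbb E[w\xi]/a$ is a subgradient of $F$ at $x$. The discrete model is the case where $\xi$ is uniform on $M$ scenarios and $a=k/M$.

We write $q=p/(p-1)$, $v(x)=\nabla\|x\|_p$, and $\mathbf 1$ for the vector of ones. The values of the positive constants $c,C,c_p,C_p$ may change from line to line.

## 2. CVaR robust return constraints

### 2.1. Problem setup

We consider two settings.

- **Long-short:** $x$ ranges over $\mathbb R^n$ and the generator is arbitrary.
- **Long-only:** $x$ ranges over $\mathbb R^n_+$ and the generator is *unbiased*, meaning that $\mathbb E\xi=0$.

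By homogeneity, the second setting is equivalent to the budget simplex used by Mitchell and Nguyen. Bootstrap estimates of the mean are unbiased in this sense.

A generator has *distortion at most* $R$ if

$$\|x\|_p/R\le F(x)\le\|x\|_p$$

for all positions in the setting. It is *exact* if this holds with $R=1$. The Wasserstein radius only rescales $\xi$. We denote the infimum of the distortion over all admissible generators by $\rho_{\rm LS}$ or $\rho_{\rm LO}$.

### 2.2. Some properties of the margin

**Proposition 1.**

*(i) The levels $\beta$ and $1-\beta$ produce the same margins, with generators of the same mean.*

*(ii) Let $a\le1/2$ and $t>0$. If $F(x)\le t$ and $\mathbb E\xi^\top x\ge-t$, then every cutoff at $x$ lies in $[-3t,t]$, and $\mathbb E(\xi^\top x-t)_+\le4at$.*

*Proof.* (i) Put $\xi'=(\mathbb E\xi-\beta\xi)/a$ and $w'=1-w$. Then $\mathbb E\xi'=\mathbb E\xi$, $\mathbb Ew'=\beta$, and $\mathbb E[w'\xi']/\beta=\mathbb E[w\xi]/a$.

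(ii) By (1), $\tau\le t$ and $t\ge\tau+2(\mathbb E\xi^\top x-\tau)$, so $\tau\ge-3t$. Hence $\mathbb E(\xi^\top x-t)_+\le\mathbb E(\xi^\top x-\tau)_+\le a(t-\tau)\le4at$. □

We call the transformation in (i) *reflection*. It explains why the answers depend on $\beta$ only through $\varepsilon$.

## 3. Model inputs

### 3.1. Deriving the scenarios

For $1<p\le2$, take independent symmetric $p$-stable coordinates. Then $\xi^\top x$ has the law of $\|x\|_p\xi_1$, so a multiple of $\xi$ is exact at any given level. For larger $p$, we let each scenario shock a single asset.

**Proposition 2.** *Let $2<p<\infty$. An exact long-short generator exists if $\varepsilon\le1/(2n)$. An exact unbiased long-only generator exists if $\varepsilon<1/n$.*

*Proof.* By reflection, assume $a=\varepsilon$. Let $\mathbb P(W>t)=t^{-p}$ for $t\ge1$, so that $\mathbb EW=q$. Let $\xi$ equal each of the $2n$ vectors $\pm We_i/q$ with probability $\varepsilon$, and zero otherwise. If $\|x\|_p=1$, then

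$$\mathbb P(\xi^\top x>t/q)=\varepsilon\sum_i|x_i|^pt^{-p}=\varepsilon t^{-p}\qquad(t\ge1).$$

Thus $F(x)=\mathbb EW/q=1$.

In the long-only case, give each vector $We_i/q$ probability $\varepsilon$ and put the remaining mass at $-\varepsilon\mathbf 1/(1-n\varepsilon)$. The mean is zero, and the same computation applies to $x\ge0$. □

The long-only problem needs a restriction on bias. Choose $\theta\in(0,1)$ with $n\theta a\le1-a$, and put $b=-(1-\theta)\mathbf 1/(q\theta)$. Place mass $(1-\theta)a$ at $\mathbf 1/q$, mass $\theta a$ at each $b+We_i/(q\theta)$, and the rest at $b$. For $x\ge0$ the first atom always belongs to the tail, and $F(x)=\|x\|_p$. So biased generators can be exact at every level.

### 3.2. Choice of the level

The next proposition shows that all exact generators share a feature of those in Proposition 2. As a portfolio that omits asset $j$ varies, all scenarios that enter or leave its tail agree about asset $j$.

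**Proposition 3.** *Let $n\ge4$ and $2<p<\infty$. Suppose that $F(x)=\|x\|_p$ for all $x\ge0$.*

*(i) For each nonzero $x\ge0$, exactly one weight $w_x$ satisfies $\mathbb E[w_x\xi]=av(x)$. It is optimal at $x$. Every weight $w$ optimal at $x$ satisfies $\mathbb E[w\xi]\le av(x)$ coordinatewise.*

*(ii) There is $b\in\mathbb R^n$ such that $w_x=w_{x'}$ on $\{\xi_j\ne b_j\}$ whenever $x,x'\ge0$ are nonzero and $x_j=x'_j=0$.*

The proposition assumes no density, symmetry or higher moment. It forces a separate supply of scenarios for each asset, and counting their probability gives the thresholds.

**Theorem 4.** *Let $n\ge4$ and $2<p<\infty$. The following are equivalent: (i) an exact long-short generator exists; (ii) $\rho_{\rm LS}=1$; (iii) $\varepsilon\le1/(2n)$.*

With 30 assets, for example, $\beta$ must be within $1/60$ of zero or one. The threshold does not depend on $p>2$, although every level works at $p=2$. For long-only portfolios, Proposition 2 is asymptotically optimal.

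**Theorem 5.** *Let $n\ge4$ and $2<p<\infty$. If an exact unbiased long-only generator exists, then*

$$n\varepsilon\,\big(1-8(n-2)^{-1/4}\big)\le1.$$

## 4. Asymptotic analysis

We now measure the loss beyond these thresholds.

**Theorem 6.** *Let $2<p<\infty$, $n\ge1$ and $\beta\in(0,1)$. Put*

$$D=n^{1/2-1/p}\sqrt{\varepsilon\log(1/\varepsilon)}.$$

*Both $\rho=\rho_{\rm LS}$ and $\rho=\rho_{\rm LO}$ satisfy*

$$\max\{1,c_pD\}\le\rho\le1+C_p\big(D+\varepsilon^{1/(2p)}\big),$$

*where $c_p$ and $C_p$ depend only on $p$. In particular, $\rho$ is of order $1+D$.*

At a fixed level, the distortion is of order $n^{1/2-1/p}$. Gaussian scenarios already attain this order, since their margin is a multiple of $\|x\|_2$.

As $n$ grows, the distortion stays bounded exactly when $\varepsilon=O(n^{2/p-1}/\log n)$. It tends to one when $\varepsilon=o(n^{2/p-1}/\log n)$. There is thus a polynomially wide range of levels at which exact reproduction is impossible but the error vanishes asymptotically.

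For the discrete model with $1\le k<M$, bounded distortion requires $M/\min\{k,M-k\}$ to be at least of order $n^{1-2/p}\log n$. Conversely, sampling from our generators and subtracting the sample mean approaches the upper bound as $M\to\infty$. This holds because empirical CVaR converges pointwise, and pointwise convergence of finite convex functions is uniform on compact sets.

## 5. Conclusions

Freedom to choose the scenarios lets CVaR robustness reproduce the Wasserstein return constraint at every level when $1<p\le2$. When $2<p<\infty$, the level is an obstacle that no admissible choice of scenarios removes. We have found the exact long-short threshold for $n\ge4$, the asymptotic long-only threshold for unbiased scenarios, and the order of the least distortion in both settings. The variance objective, the case $p=\infty$, and the exact threshold for $n\le3$ are not treated here.

## References

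Andoni, A. (2017). High frequency moments via max-stability. *Proceedings of ICASSP*.

Andoni, A., Nguyen, H. L., Polyanskiy, Y., & Wu, Y. (2013). Tight lower bound for linear sketches of moments. *Proceedings of ICALP*.

Ball, J. M., & James, R. D. (1987). Fine phase mixtures as minimizers of energy. *Archive for Rational Mechanics and Analysis*, 100, 13–52.

Bertsimas, D., & Brown, D. B. (2009). Constructing uncertainty sets for robust linear optimization. *Operations Research*, 57, 1483–1495.

Blanchet, J., Chen, L., & Zhou, X. Y. (2022). Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Science*, 68, 6382–6410.

Bretagnolle, J., Dacunha-Castelle, D., & Krivine, J.-L. (1966). Lois stables et espaces $L^p$. *Annales de l'Institut Henri Poincaré B*, 2, 231–259.

Dor, L. E. (1976). Potentials and isometric embeddings in $L_1$. *Israel Journal of Mathematics*, 24, 260–268.

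Huang, H., & Rudelson, M. (2026). Hardness of approximation of centered convex bodies by polytopes. arXiv:2602.23034.

Huang, H., & Slomka, B. A. (2019). Approximations of convex bodies by measure-generated sets. *Geometriae Dedicata*, 200. arXiv:1706.07112.

Koldobsky, A. (1998). Second derivative test for intersection bodies. *Advances in Mathematics*, 136, 15–25.

Koshevoy, G., & Mosler, K. (1997). Zonoid trimming for multivariate distributions. *The Annals of Statistics*, 25, 1998–2017.

Markowitz, H. (1952). Portfolio selection. *The Journal of Finance*, 7, 77–91.

Mitchell, D., & Nguyen, P. A. (n.d.). Conditional Value-at-Risk robust optimization. Preprint.

Rockafellar, R. T., & Uryasev, S. (2002). Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance*, 26, 1443–1471.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 273–303.

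Slud, E. V. (1977). Distribution inequalities for the binomial law. *The Annals of Probability*, 5, 404–412.

## Appendix A. Proof of Proposition 3.

We first record an exchange identity. Let $w,w'$ be weights, let $\Delta=|w-w'|$, and let $m_j$ be a median of $\xi_j$ under the measure $\Delta\,d\mathbb P$. Choose a function $s\in[-1,1]$ that equals $\operatorname{sign}(\xi_j-m_j)$ where $\xi_j\ne m_j$ and satisfies $\mathbb E[\Delta s]=0$. Then $w''=(w+w'+\Delta s)/2$ is a weight lying pointwise between $w$ and $w'$, and

$$2\,\mathbb E[w''\xi_j]=\mathbb E[(w+w')\xi_j]+\mathbb E\big[\Delta\,|\xi_j-m_j|\big].\tag{A.1}$$

**Step 1: part (i).** In the open orthant, $F$ is differentiable, so any optimal weight has $\mathbb E[w\xi]=av(x)$. The set of weights is weak-* compact in $L_\infty$. Taking limits gives such a weight at each nonzero boundary point. It is optimal because $v(x)^\top x=\|x\|_p$.

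If $w$ is optimal at $x$, then $\mathbb E[w\,\xi^\top(x+te_j)]\le a\|x+te_j\|_p$ for $t\ge0$, with equality at $t=0$. Hence $\mathbb E[w\xi_j]\le av_j(x)$.

Suppose that $\mathbb E[w\xi]=\mathbb E[w'\xi]=av(x)$. Every weight between $w$ and $w'$ is optimal, so (A.1) gives $\mathbb E[\Delta|\xi_j-m_j|]=0$ for all $j$. Thus $w$ and $w'$ differ at one point at most. They have the same mean, so they are equal. Uniqueness and compactness also show that $x\mapsto w_x$ is weak-* continuous.

**Step 2: exchanged scenarios nearly agree in coordinate $j$.** Fix $j$, and let

$$O=\{x:\ x_j=0,\ x_i>0\text{ for }i\ne j\}.$$

Take $x,x'$ in a compact convex subset of $O$, and put $h=\|x-x'\|_2$. Constants in this step may depend on $p$ and on the subset. If $\tau$ is a cutoff at $x$, every weight $w$ satisfies

$$a\|x\|_p-\mathbb E[w\,\xi^\top x]=\mathbb E\big[|w-w_x|\,|\xi^\top x-\tau|\big].$$

For $w$ between $w_x$ and $w_{x'}$, this is at most its value at $w_{x'}$, which is $a(\|x\|_p-v(x')^\top x)\le Ch^2$. For such $w$ and $t>0$,

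$$t\,\mathbb E[w\xi_j]\le a\|x+te_j\|_p-\mathbb E[w\,\xi^\top x]\le C(t^p+h^2).$$

Take $t=h^{2/p}$. Since $v_j(x)=v_j(x')=0$, identity (A.1) yields

$$\min_m\mathbb E\big[|w_x-w_{x'}|\,|\xi_j-m|\big]\le Ch^{2-2/p}=o(h).\tag{A.2}$$

The last equality uses $p>2$.

For every Lipschitz function $g$, (A.2) and $\mathbb E[w_x-w_{x'}]=0$ show that $x\mapsto\mathbb E[w_xg(\xi_j)]$ has zero derivative on $O$. Therefore

$$\text{the distribution of $\xi_j$ under $w_x\,d\mathbb P$ does not depend on $x\in O$.}\tag{A.3}$$

**Step 3: splitting the norm.** Identify $O$ with an open subset of $\mathbb R^{n-1}$, and let $\bar\xi$ and $\bar v$ omit coordinate $j$. Fix $z\in\mathbb R$ and define

$$G^+(x)=\mathbb E[w_x\bar\xi;\ \xi_j>z],\qquad G^-(x)=\mathbb E[w_x\bar\xi;\ \xi_j\le z].$$

If $\tau'$ is a cutoff at $x'$, then $(w_{x'}-w_x)(\xi^\top x'-\tau')\ge0$. By (A.3), this gives $x'^\top G^\pm(x')\ge x'^\top G^\pm(x)$. So the functions $x^\top G^\pm(x)$ are convex, with subgradients $G^\pm(x)$.

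Their sum $a\|x\|_p$ is smooth on $O$. Each is therefore also locally semiconcave, and hence locally $C^{1,1}$. Consequently $G^\pm$ are locally Lipschitz, and their derivatives $DG^\pm$ exist and are symmetric almost everywhere.

**Step 4: at almost every point, one of the two derivatives vanishes.** Consider a segment $x_t=x+ty$ in $O$, with $0\le t\le1$ and cutoffs $\tau_t$. For $t<t'$, the description of optimal weights gives

$$(w_{x_{t'}}-w_{x_t})\Big(\xi^\top y-\frac{\tau_{t'}-\tau_t}{t'-t}\Big)\ge0.$$

Together with (A.3), this shows that

$$t\mapsto\mathbb E[w_{x_t}\psi(\xi^\top y);\ \xi_j\in I]\quad\text{is nondecreasing}\tag{A.4}$$

for every interval $I$ and every nondecreasing Lipschitz function $\psi$.

Let $\psi_K$ clip its argument to $[-K,K]$. Put $f^\pm(t)=y^\top G^\pm(x_t)$ and

$$f_K^+(t)=\mathbb E[w_{x_t}\psi_K(\xi^\top y);\ \xi_j>z+1/K],\qquad f_K^-(t)=\mathbb E[w_{x_t}\psi_K(\xi^\top y);\ \xi_j\le z].$$

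By (A.4), both $f_K^\pm$ and $f^\pm-f_K^\pm$ are nondecreasing. The latter tend uniformly to zero as $K\to\infty$, by dominated convergence. Hence $(f_K^\pm)'\to(f^\pm)'$ in $L_1[0,1]$.

Any number $m$ is at distance at least $1/(2K)$ from one of the two half-lines used to define $f_K^\pm$. By (A.2), the smaller of the two increments $f_K^\pm(t+h)-f_K^\pm(t)$ is therefore $o(h)$. So $\min\{(f_K^+)',(f_K^-)'\}=0$ almost everywhere, and the same holds for $f^\pm$.

Apply Fubini's theorem to a countable dense set of directions. For almost every $x\in O$, we obtain

$$\big(y^\top DG^+(x)y\big)\big(y^\top DG^-(x)y\big)=0\quad\text{for all }y.$$

One of the two polynomial factors must vanish identically. Since $G^++G^-=a\bar v$, it follows that $DG^+=\chi\,aD\bar v$ almost everywhere, for a measurable $\chi:O\to\{0,1\}$.

**Step 5: $\chi$ is constant.** Equality of the mixed distributional derivatives of $G_i^+$ gives

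$$(\partial_k\chi)(\partial_lv_i)=(\partial_l\chi)(\partial_kv_i)\qquad(i,k,l\ne j).\tag{A.5}$$

The Hessian $D\bar v(x)$ has kernel $\mathbb Rx$, and $x$ has $n-1\ge3$ nonzero coordinates. Any two of its rows, say $\nabla v_i$ and $\nabla v_{i'}$, are thus independent throughout $O$.

Choose a smooth vector field $e$ with $e\cdot\nabla v_i=1$ and $e\cdot\nabla v_{i'}=0$. Multiply (A.5) by the $l$th coordinate of $e$ and sum over $l$, first for $i$ and then for $i'$. This gives

$$\nabla\chi=(e\cdot\nabla\chi)\nabla v_i,\qquad0=(e\cdot\nabla\chi)\nabla v_{i'}.$$

Hence $\nabla\chi=0$, and one of $G^+,G^-$ is constant on $O$.

**Step 6: part (ii).** Suppose that $G^+$ is constant. For $x,x'\in O$, let $w$ equal $w_{x'}$ on $\{\xi_j>z\}$ and $w_x$ elsewhere. By (A.3), $w$ is a weight and $\mathbb E[w\xi]=av(x)$. Part (i) gives $w=w_x$. So $w_x$ is independent of $x\in O$ on $\{\xi_j>z\}$. If $G^-$ is constant, the same holds on $\{\xi_j\le z\}$.

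The first conclusion persists when $z$ increases, and the second when $z$ decreases. Since $v$ is not constant on $O$, they cannot hold for the same $z$, and neither holds for all $z$. Let $b_j$ be the point separating their ranges. Then $w_x$ is independent of $x\in O$ on $\{\xi_j\ne b_j\}$. Weak-* continuity extends this to the nonzero points of the closure of $O$. □

## Appendix B. Proof of Theorem 4.

Proposition 2 shows that (iii) implies (i), and (i) clearly implies (ii). By reflection, assume $a=\varepsilon\le1/2$.

**(i) implies (iii).** Apply Proposition 3 in every orthant. Since $F$ is differentiable away from zero, $w_x$ is the only optimal weight at $x$.

Two adjacent orthants of the hyperplane $\{x_j=0\}$ share a cone of dimension $n-2\ge2$. On this cone $v$ is not constant, so neither is $w_x$. The two orthants therefore have the same value of $b_j$. It follows that, on $\{\xi_j\ne b_j\}$, the weight $w_x$ is the same for all nonzero $x$ with $x_j=0$.

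In particular, $w_{e_i}=w_{-e_i}$ off the line $b+\mathbb Re_i$. Let $L_i$ be this line with $b$ removed. The two weights are distinct and have the same mean, so $\mathbb P(\xi\in L_i)>0$.

Both weights are functions of $\xi_i$ alone, since conditioning on $\xi_i$ preserves optimality. The hyperplane $\{\xi_i=b_i\}$ contains every $L_k$ with $k\ne i$, so the two weights have a common value there.

This value cannot lie in $(0,1)$, because moving weight between two of those lines would contradict uniqueness. If it were 1, then $w_{e_i}=1$ on $\{\xi_i\ge b_i\}$ and $w_{-e_i}=1$ on $\{\xi_i\le b_i\}$, giving $2a>1$. The value is therefore 0.

Thus $w_{e_i}$ vanishes on $\{\xi_i\le b_i\}$ and $w_{-e_i}$ vanishes on $\{\xi_i\ge b_i\}$. As they agree off the line, both are carried by $L_i$, on disjoint parts. Hence $\mathbb P(\xi\in L_i)\ge2\varepsilon$. The sets $L_i$ are disjoint, so $2n\varepsilon\le1$.

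**(ii) implies (i).** Take generators $\xi^{(r)}$ with distortions tending to one. Since CVaR is at least the mean, $|\mathbb E\,x^\top\xi^{(r)}|\le\|x\|_p$. By Proposition 1(ii), their first absolute moments are bounded, as are their cutoffs at any fixed $x$.

Let $\nu_r$ be the image of $\|(\xi^{(r)},1)\|_2\,d\mathbb P$ under radial projection of $(\xi^{(r)},1)$ onto the closed unit half-sphere $\{(u,s):s\ge0\}$. Then

$$\int s\,d\nu_r=1,\qquad\mathbb E(x^\top\xi^{(r)}-\tau)_+=\int(u^\top x-s\tau)_+\,d\nu_r.$$

A subsequence converges weakly. The part of the limit on $\{s>0\}$ defines a generator, with margin $F$. Let $\nu_0$ be the part on $\{s=0\}$. The convex functions of $\tau$ in (1) converge locally uniformly and their minimizers are bounded, so

$$\|x\|_p=F(x)+\frac1a\int(u^\top x)_+\,d\nu_0.$$

Let $x$ lie on a Euclidean unit circle in $\{x_j=0\}$ centered at zero. Take the second difference in direction $te_j$ and use convexity of $F$:

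$$\int\big(t|u_j|-|u^\top x|\big)_+\,d\nu_0\le C_pt^p\qquad(0<t<1).$$

On the circle, $u^\top x$ has a zero and is 1-Lipschitz in the angle. The average of the integrand over the circle is therefore at least $t^2u_j^2/(2\pi)$. Letting $t\downarrow0$ gives $\int u_j^2\,d\nu_0=0$ for every $j$. Hence $\nu_0=0$, and the limiting generator is exact. □

## Appendix C. Proof of Theorem 5.

Take $b$ from Proposition 3. Write $w_i=w_{e_i}$, $L_i=(b+\mathbb Re_i)\setminus\{b\}$, and $X=\{b\}\cup\bigcup_iL_i$.

A point outside $X$ differs from $b$ in at least two coordinates, so all the $w_i$ agree there. Let $w_0$ be their common value outside $X$, extended by zero on $X$. On $L_k$, all $w_i$ with $i\ne k$ agree. Since $\mathbb E[w_i\xi]=ae_i$,

$$\mathbb E[(w_k-w_i)(\xi_k-b_k);\ \xi\in L_k]=a\qquad(i\ne k).\tag{C.1}$$

In particular, each $L_k$ has positive probability.

**Step 1: the weights on $X$.** Moving weight within $\{\xi_i=b_i\}$ preserves optimality at $e_i$. By Proposition 3(i), no such change of $w_i$ can increase $\mathbb E[w_i\xi_k]$.

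Fix $k\ne i$. By (C.1), one of the following holds on a part of $L_k$ of positive probability: $w_i<1$ and $\xi_k>b_k$, or $w_i>0$ and $\xi_k<b_k$. The preceding observation forces $w_i=0$ on $X\setminus(L_i\cup L_k)$ in the first case, and $w_i=1$ there in the second.

As $k$ varies, these sets cover $X\setminus L_i$. Since $n\ge4$, any two overlap with positive probability. So $w_i$ is identically 0 or identically 1 on $X\setminus L_i$, and this constant is the same for all $i$. Reflection exchanges the two cases, so assume the constant is 0. We still have $a\ge\varepsilon$.

Now $w_i=w_0+u_i$, where $u_i\ge0$ is carried by $L_i$. All the $u_i$ have the same mean $\theta a$, with $0<\theta\le1$. Since $w_0+\sum_iu_i\le1$,

$$n\theta a\le1,\qquad\theta a\le1-a.\tag{C.2}$$

Put $d=-\theta b$. From (C.1),

$$\mathbb E[u_i\xi]=a(e_i-d),\qquad\mathbb E[w_0\xi]=ad.$$

**Step 2: using unbiasedness.** The function $w_0$ vanishes on $\{\xi_{n-1}=b_{n-1},\ \xi_n=b_n\}$. Otherwise we could move part of $w_{n-1}$ from this set to $L_n\cap\{\xi_n>b_n\}$ and increase $\mathbb E[w_{n-1}\xi_n]$.

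Let $s=n-2$ and $x=e_1+\dots+e_s$. Proposition 3(ii) now gives $w_x=w_1=w_0$ on $\{w_0>0\}$, so $w_x\ge w_0$. If $\tau$ is a cutoff at $x$, unbiasedness gives

$$-as^{1/p}=\mathbb E[(1-w_x)\xi^\top x]\le(1-a)\tau.$$

By (C.2), $\mathbb E[(w_x-w_0)\xi^\top x]\ge\theta a\tau\ge-as^{1/p}$. Therefore

$$d_1+\dots+d_s\le2s^{1/p}.\tag{C.3}$$

**Step 3: $\theta$ is close to one.** For $i\ne k$, the function $w=(1-\theta)(w_0+u_i)+u_k$ is a weight, and

$$\mathbb E[w\xi]/a=e_k+(1-\theta)e_i-d.$$

Testing it at $e_k+te_i$, with $0\le t\le1$, gives

$$1+(1-\theta)t-d_k-td_i\le(1+t^p)^{1/p}\le1+t^p/p.$$

Average over distinct $i,k\le s$ and apply (C.3). This yields $(1-\theta)t-t^p/p\le4s^{-1/q}$. Taking $t=(1-\theta)^{1/(p-1)}$ gives $(1-\theta)^q\le4qs^{-1/q}$. Since $1<q<2$, we have $1-\theta\le8s^{-1/4}$. The result follows from $n\theta\varepsilon\le1$. □

## Appendix D. Proof of Theorem 6.

By reflection, assume $a=\varepsilon\le1/2$. Put $\Lambda=\log(1/\varepsilon)$.

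### Upper bound

Let the $\xi_i$ be independent and symmetric, with $\mathbb P(\xi_i>t)=\varepsilon t^{-p}$ for $t\ge1$ and the remaining mass at zero. This generator is unbiased. Fix $\|x\|_p=1$, and put $Z_i=x_i\xi_i$ and $Z=\sum_iZ_i$. Then

$$\sum_i\mathbb P(|Z_i|>t)\le2\varepsilon t^{-p}\qquad(t>0),\tag{D.1}$$

with equality for $t\ge1$.

Let $E=\bigcup_i\{Z_i>1\}$, so that $\mathbb P(E)\le\varepsilon$. Independence and $\mathbb EZ_i=0$ give

$$\mathbb E[Z;E]=\sum_i\mathbb E[Z_i;Z_i>1]\prod_{k\ne i}\mathbb P(Z_k\le1)\ge(1-\varepsilon)\varepsilon q.$$

Use the weight that equals 1 on $E$ and is constant elsewhere. That constant is at most $\varepsilon$, and $\mathbb EZ=0$, so

$$F(x)\ge(1-\varepsilon)^2q.\tag{D.2}$$

For the other direction, put $\kappa=\varepsilon^{1/(2p)}$, $Y_i=Z_i1_{\{|Z_i|>\kappa\}}$, $Y=\sum_iY_i$, and $V=Z-Y$. Pointwise,

$$(Y-1)_+\le\sum_i(Y_i-1)_++\sum_{i\ne k}|Y_i|1_{\{Y_k\ne0\}}.$$

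By (D.1), the two sums have expectations at most $\varepsilon(q-1)$ and $4q\varepsilon^2\kappa^{1-2p}=4q\varepsilon\kappa$. Taking $\tau=1$ in (1) gives $\operatorname{CVaR}_\beta(Y)\le q+4q\kappa$.

The summands of $V$ are independent, symmetric and bounded by $\kappa$. Their total variance is at most

$$\sigma^2:=\frac{2p}{p-2}\,\varepsilon\,n^{1-2/p}.$$

Use $\cosh z-1\le z^2$ for $|z|\le1$, and (D.1) for the larger terms. For $\lambda>0$, this gives

$$\log\mathbb Ee^{\lambda V}\le\lambda^2\sigma^2+2\varepsilon\lambda^pe^{\lambda\kappa}.$$

Choose $\lambda=\min\{\Lambda/(4\kappa),\sqrt\Lambda/\sigma\}$. The right side is then at most $\Lambda+2(\Lambda/4)^p\varepsilon^{1/4}\le C_p\Lambda$. Jensen's inequality, applied under an optimal weight, gives

$$\operatorname{CVaR}_\beta(V)\le\frac{\Lambda+\log\mathbb Ee^{\lambda V}}{\lambda}\le C_p(\kappa+D).$$

By subadditivity, $F(x)\le q+C_p(\kappa+D)$. Combine this with (D.2), use $(1-\varepsilon)^{-2}\le1+6\varepsilon$, and rescale $\xi$. The upper bound follows in both settings.

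### Lower bound

Take a generator of distortion at most $R$ in either setting, and multiply it by $2R$. For all $x\ge0$,

$$2\|x\|_p\le F(x)\le2R\|x\|_p,\qquad\mathbb E\xi^\top x\ge-2R\|x\|_p.\tag{D.3}$$

Put $m=\varepsilon n$ and $T=2Rn^{1/p}$, and note that $D=\sqrt{m\Lambda}\,n^{-1/p}$.

If $m<\max\{400,\Lambda\}$, then $D=m^{1/2-1/p}\sqrt\Lambda\,e^{-\Lambda/p}\le C_p$, and $R\ge1$ suffices. If $m\ge\Lambda$ and $T>m/32$, then $R\ge D/64$. We may therefore assume

$$m\ge400,\qquad T\le m/32.\tag{D.4}$$

**Step 1: three expectation bounds.** Define

$$A=\sum_i\big\lfloor(\xi_i)_+\big\rfloor,\qquad B=(-\mathbf 1^\top\xi)_+.$$

Since $F(e_i)\ge2$, taking $\tau=1$ in (1) gives $\mathbb E(\xi_i-1)_+\ge\varepsilon$. Hence $\mathbb EA\ge m$. Proposition 1(ii) at $x=\mathbf 1$ gives

$$\mathbb EB=\mathbb E(\mathbf 1^\top\xi)_+-\mathbb E\,\mathbf 1^\top\xi\le4T.$$

The event $\Omega=\{A>m/4+mB/(16T)\}$ therefore satisfies

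$$\mathbb E[A;\Omega]\ge m/2.\tag{D.5}$$

Let $\delta$ have independent Bernoulli$(\gamma)$ coordinates, independent of $\xi$, and put $\Phi_\gamma(\xi)=\mathbb E_\delta(\xi^\top\delta-T)_+$. Apply Proposition 1(ii) to each nonzero $\delta$, with $t=2R\|\delta\|_p\le T$. Since $\mathbb E\|\delta\|_p\le(\gamma n)^{1/p}$,

$$\mathbb E\Phi_\gamma(\xi)\le4\varepsilon T\gamma^{1/p}.\tag{D.6}$$

**Step 2: reduction to a binomial variable.** Fix a value of $\xi$ in $\Omega$. Put $N=\min\{A,n\}>m/4$ and $H=A/N\ge1$. Choose a power of two $\gamma$ with

$$m/32<\gamma N\le m/16.$$

Then $\varepsilon/32<\gamma<1/4$. Moreover, $\gamma B\le16T\gamma A/m\le TH$.

Let $S$ be Binomial$(N,\gamma)$. We claim that every convex function $f$ satisfies

$$\mathbb E_\delta f\Big(\sum_i\xi_i(\delta_i-\gamma)\Big)\ge\mathbb Ef\big(H(S-\gamma N)\big).\tag{D.7}$$

The left side is a convex, permutation-invariant function of the coefficients $\xi_i$. By Jensen's inequality, it is minimized in each coefficient at zero. So it does not increase when each $\xi_i$ is replaced by $A_i=\lfloor(\xi_i)_+\rfloor$.

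If $A>n$, averaging over permutations replaces each $A_i$ by $A/n=H$. If $A\le n$, Jensen's inequality allows us to replace each $A_i(\delta_i-\gamma)$ by a sum of $A_i$ independent copies of $\delta_i-\gamma$. This proves (D.7).

Since $\xi^\top\delta\ge\sum_i\xi_i(\delta_i-\gamma)-\gamma B$, it follows that

$$\Phi_\gamma(\xi)\ge H\,\mathbb E(S-\gamma N-2T)_+\ge H\sqrt m\;\mathbb P(S\ge l),$$

where $l=\lceil\gamma N+2T+\sqrt m\rceil$.

Slud's (1977) inequality states that, for $\gamma\le1/4$ and an integer $l$ with $\gamma N\le l\le(1-\gamma)N$,

$$\mathbb P(S\ge l)\ge\mathbb P\Big(\mathcal N(0,1)\ge\frac{l-\gamma N}{\sqrt{N\gamma(1-\gamma)}}\Big).$$

It applies because (D.4) gives $l\le3m/16<3N/4$. With $u=T/\sqrt m$, the argument on the right is at most $14(u+1)$. Hence $\mathbb P(S\ge l)\ge ce^{-Cu^2}$, with absolute constants. As $A=NH\le mH/(16\gamma)$,

$$A\le Ce^{Cu^2}\sqrt m\;\Phi_\gamma(\xi)/\gamma.\tag{D.8}$$

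**Step 3: summing over portfolio sizes.** The value of $\gamma$ in (D.8) depends on $\xi$. Bound the right side by its sum over all powers of two in $(\varepsilon/32,1/4)$, and take expectations. By (D.5) and (D.6),

$$\frac m2\le Ce^{Cu^2}\sqrt m\,\varepsilon T\sum_\gamma\gamma^{1/p-1}\le Ce^{Cu^2}\sqrt m\,T\varepsilon^{1/p}.$$

The last step sums a geometric series of ratio $2^{1-1/p}\ge\sqrt2$. Thus $ue^{Cu^2}\ge ce^{\Lambda/p}$.

This first bounds $u$ below by an absolute constant. Taking logarithms then gives $u^2\ge c\Lambda/p$. Finally,

$$R=\frac{u\sqrt m}{2n^{1/p}}\ge\frac{c}{\sqrt p}\,D.\qquad\square$$
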